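\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{obs}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\proof}{\noindent {\em Proof.\ \ }}
\newcommand{\qed}{\hfill \mbox{$\Box$}\medskip}
\newcommand{\gacmax}{\textsc{maxGAC}}
\newcommand{\gacisit}{\textsc{IsItGAC}}
\newcommand{\gacsup}{\textsc{GACSupport}}
\newcommand{\minnet}{\textsc{MinNet}}
\newcommand{\satjoin}{\textsc{Sat}\oplus\textsc{unSat}}
\newcommand{\CSP}{\mathrm{CSP}}

\begin{document}

\title{A Trichotomy for Maximal Generalised Arc Consistency over Finite Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complete propagation of a global constraint returns the maximal generalised arc consistent (GAC) subdomain. Bessiere, Hebrard, Hnich and Walsh proved that recognising this subdomain is $D^P$-complete, using conjunctions of four particular relations. We determine its complexity for conjunctions over every fixed finite language on a finite set of values, each initial domain being the full set or a unary relation of the language. The problem is polynomial, or equivalent to the disjoint union of satisfiability and unsatisfiability, or $D^P$-complete. Two decidable algebraic conditions tell the cases apart. If arbitrary subsets of the values are allowed as initial domains, the middle case disappears. For every fixed $k$, we prove a corresponding trichotomy for recognising the $k$-ary minimal network. We also deduce $D^P$-completeness for four specific global constraints, including {\tt NValue} and {\tt Disjoint}.
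\end{abstract}

\section{Introduction}

Constraint solvers shorten search by deleting values that belong to no solution of a constraint. When all such values have gone, what remains is the maximal generalised arc consistent (GAC) subdomain. To check that a propagator has returned this subdomain, we must check that every value kept has a support and that no value deleted has one. Bessiere, Hebrard, Hnich and Walsh \cite{bhhw} call this question \gacmax\ and prove it $D^P$-complete. Their constraint is a conjunction of binary constraints, drawn from four relations on six values that encode two colouring problems side by side.

Which constraint types are this hard? It is not enough to know that propagation is NP-hard. The usual reductions between constraint languages introduce auxiliary variables, and a reduction to \gacmax\ has to write down the exact set of supported values of each of them. It must do so without knowing any of the solutions that provide the supports.

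We answer the question for all types given by conjunctions over a fixed finite language $\Gamma$ on a finite set $A$, where each initial domain is $A$ or a unary relation of $\Gamma$. Theorem \ref{thm:main} shows that \gacmax\ is polynomial, or equivalent to the disjoint union of \textsc{Sat} and its complement, or $D^P$-complete, and gives an exact criterion for each case. Hardness in the last case holds even when a solution of the constraint is supplied. The theorem also covers the filtering of $k$-tuples of values for any fixed $k$, which the questions of \cite{bhhw} leave aside. When initial domains are arbitrary subsets of $A$, it shows that \gacmax\ is $D^P$-complete for \emph{every} such type whose propagation is not polynomial.

The main step is a reduction with two outcomes. From a formula we build a constraint and two candidate tables of supported tuples. The first is exactly right if the formula is satisfiable, and the second is exactly right if it is not.

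Section \ref{sec:back} fixes notation and states the results we rely on. Section \ref{sec:gac} proves the trichotomy. Section \ref{sec:use} applies it to arbitrary initial domains, Boolean languages and specific global constraints. Section \ref{sec:related} compares it with earlier work, and Section \ref{sec:conc} closes the paper.

\section{Theoretical Background}\label{sec:back}

Throughout, $A$ is a non-empty finite set and the \emph{language} $\Gamma$ is a finite set of relations on $A$. Neither is part of the input. A \emph{$\Gamma$-constraint} $C$ is a conjunction of atoms $R(Y_1,\ldots,Y_r)$, $R\in\Gamma$, over a non-empty set $var(C)$ of variables. A variable may be repeated in an atom. We regard $C$ as a single global constraint. $\CSP(\Gamma)$ asks whether $C$ has a solution.

A \emph{domain} $D$ gives each variable $X$ a set $D(X)\subseteq A$. It is GAC if each value of each $D(X)$ is taken by $X$ in some solution of $C$ within $D$, called a \emph{support}. The maximal GAC subdomain of $D_0$ consists of the values supported within $D_0$. It is empty everywhere if $D_0$ contains no solution. As in \cite{bhhw}, \gacsup\ asks whether a given value has a support and \gacisit\ asks whether a given domain is GAC. Both are in NP.

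All reductions are polynomial-time many-one. $D^P$ is the class of intersections of a language in NP with a language in coNP. It is $D^P$-complete to decide, given two 3-CNFs, whether the first is satisfiable and the second is not \cite{py}. The problem $\satjoin$ takes one formula and one bit, and asks whether the bit correctly says if the formula is satisfiable. This problem is equivalent to its complement, so it is not $D^P$-hard unless the polynomial hierarchy collapses \cite{kadin}.

Let $L$ be a non-empty finite set. A \emph{polymorphism} of $\Gamma$ is a map $f:A^L\to A$ which, applied componentwise to tuples of any $R\in\Gamma$, returns a tuple of $R$. Projections and compositions of polymorphisms are polymorphisms. For $\pi:L\to L'$, the \emph{minor} $f^\pi:A^{L'}\to A$ is given by $f^\pi(t)=f(t\circ\pi)$. We have $(f^\pi)^{\pi'}=f^{\pi'\circ\pi}$. An operation $s$ is \emph{Siggers} \cite{siggers,kmm} if
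\[
s(x,y,z,x)=s(y,x,y,z)\quad\mbox{for all }x,y,z.
\]
We do not require $s(x,x,x,x)=x$. We use the following results on a finite language $\Delta$ over a finite set $B$.

\begin{fact}[{\cite[Theorem 1.4]{bop}}]\label{fact:bop}
If $\Delta$ has no Siggers polymorphism, there is a map $\xi$ sending each polymorphism $p:B^L\to B$ to an element of $L$, such that $\xi(p^\pi)=\pi(\xi(p))$ for all $p$ and $\pi$.
\end{fact}

\begin{fact}[\cite{bulatov,zhuk,bjk,bop}]\label{fact:csp}
$\CSP(\Delta)$ is in P if $\Delta$ has a Siggers polymorphism, and is NP-complete otherwise.
\end{fact}

\begin{fact}[\cite{bj}, with {\cite[Theorem 1.4]{bop}}]\label{fact:bj}
Suppose $\Delta$ contains all singleton unary relations and has no Siggers polymorphism. Then there are a set $B'\subseteq B$ closed under the polymorphisms and a surjection $\theta:B'\to\{0,1\}$ such that each polymorphism $p$ has an index $i$ with $\theta(p(x_1,\ldots,x_n))=\theta(x_i)$ for all $x_1,\ldots,x_n\in B'$.
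\end{fact}

\section{Complexity of Maximal Consistency}\label{sec:gac}

We first state the questions and the conditions that classify them. We then prove the upper bounds, build the reduction, and combine the two.

\subsection{Questions and conditions}

The first question is that of \cite{bhhw}, asked of $\Gamma$-constraints.
\begin{quote}
\gacmax($\Gamma$)\\
\textbf{Instance.} A $\Gamma$-constraint $C$, a domain $D_0$ in which each $D_0(X)$ is $A$ or a unary relation of $\Gamma$, and $D\subseteq D_0$\\
\textbf{Question.} Is $D$ the maximal GAC subdomain of $D_0$?
\end{quote}

The second replaces values by tuples. Fix $k\geq1$. A \emph{table} $T$ gives each $\mathbf X\in var(C)^k$ an entry $T(\mathbf X)\subseteq A^k$. The \emph{$k$-ary minimal network} of $C$ \cite{montanari} is the table
\[
P_k(C)(\mathbf X)=\{(h(X_1),\ldots,h(X_k)) \mid h\mbox{ is a solution of }C\}.
\]
\begin{quote}
$\minnet_k(\Gamma)$\\
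\textbf{Instance.} A $\Gamma$-constraint $C$ and a table $T$\\
\textbf{Question.} Is $T=P_k(C)$?
\end{quote}
Since $D_0$ can be posted as unary atoms, $\gacmax(\Gamma)$ is equivalent to $\minnet_1(\Gamma)$. The inclusion $T\subseteq P_k(C)$ is in NP and the reverse inclusion is in coNP, so these questions are in $D^P$.

Two conditions govern their complexity. Operations act componentwise on $k$-tuples.
\begin{description}
\item[$(S_k)$] For every $b\in A^k$, some Siggers polymorphism $s$ has $s(b,b,b,b)=b$.
\item[$(R_k)$] For all $a,b\in A^k$, some 5-ary polymorphism $s$ has $s(a,b,b,b,b)=b$ and
\[
s(w,x,y,z,x)=s(w,y,x,y,z)\quad\mbox{for all }w,x,y,z\in A.
\]
\end{description}
Both are decidable by exhaustive search, and $(S_k)$ implies $(R_k)$.

We treat them together by allowing $d\in\{0,1\}$ extra arguments. An \emph{$L$-operation} is a polymorphism $f:A^d\times A^L\to A$. Its minors are $f^\pi(w;t)=f(w;t\circ\pi)$. Its \emph{base} is the $(d+1)$-ary polymorphism $g(w,v)=f(w;v,\ldots,v)$. Taking a minor does not change the base.

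Let $a\in(A^d)^k$ and $b\in A^k$. We say that $g$ \emph{fixes} $(a,b)$ if $g(a_i,b_i)=b_i$ for all $i$. The pair $(a,b)$ is \emph{easy} if some $\{1,2,3,4\}$-operation satisfies the Siggers identity in its last four arguments and has a base that fixes $(a,b)$. Thus $(S_k)$ says that all pairs are easy for $d=0$, and $(R_k)$ says the same for $d=1$.

\subsection{Tractability}\label{sec:tract}

To each pair $(a,b)$ we attach a language $\Delta_{a,b}$, a variant of the lifted languages of \cite{krt,takhanov}. Its set of values $B$ consists of all functions $A^d\to A$. Take $R\in\Gamma$ of arity $r$ and $\rho\in R^d$, and view $\rho$ as an $r$-tuple of elements of $A^d$. The language contains, for all such $R$ and $\rho$ and for $1\le i\le k$,
\begin{align*}
R_\rho&=\{(u_1,\ldots,u_r)\in B^r \mid (u_1(\rho_1),\ldots,u_r(\rho_r))\in R\},\\
E_i&=\{u\in B\mid u(a_i)=b_i\}.
\end{align*}
For $d=0$ this is $\Gamma$ together with the singletons $\{b_i\}$.

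Let $f$ be an $L$-operation whose base fixes $(a,b)$. Define $\widetilde f:B^L\to B$ by
\[
\widetilde f\big((u_l)_{l\in L}\big)(w)=f\big(w;(u_l(w))_{l\in L}\big).
\]
This map preserves $R_\rho$ because $f$ preserves $R$ and $\rho\in R^d$. It preserves $E_i$ because the base fixes $(a,b)$. So it is a polymorphism of $\Delta_{a,b}$. The definition also gives $\widetilde{f^\pi}=(\widetilde f)^\pi$.

\begin{lemma}\label{lem:lift}
The pair $(a,b)$ is easy iff $\Delta_{a,b}$ has a Siggers polymorphism.
\end{lemma}

\proof
($\Rightarrow$) If $s$ shows that the pair is easy, then $\widetilde s$ is Siggers.

($\Leftarrow$) Let $\sigma$ be a Siggers polymorphism of $\Delta_{a,b}$. Write $\bar x\in B$ for the constant function with value $x$, and put
\[
s(w;x_1,x_2,x_3,x_4)=\sigma(\bar x_1,\bar x_2,\bar x_3,\bar x_4)(w).
\]
A tuple of $R$, read as a tuple of constant functions, lies in every $R_\rho$. As $\sigma$ preserves every $R_\rho$, the map $s$ preserves $R$. It inherits the Siggers identity. Finally $\bar b_i\in E_i$, so $s(a_i;b_i,b_i,b_i,b_i)=b_i$.
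\qed

\begin{lemma}\label{lem:alg}
Under $(S_k)$, the table $P_k(C)$ can be computed in polynomial time. Under $(R_k)$, it can be computed in polynomial time from $C$ and any one solution of $C$.
\end{lemma}

\proof
There are polynomially many questions ``$b\in P_k(C)(\mathbf X)$?''. We turn each into an instance of $\CSP(\Delta_{a,b})$ for an easy pair. There are finitely many pairs, so Lemma \ref{lem:lift} and Fact \ref{fact:csp} then suffice.

Under $(S_k)$, take $d=0$ and add the atoms $X_i=b_i$ to $C$.

Under $(R_k)$, take $d=1$, let $h$ be the given solution, and put $a_i=h(X_i)$. Replace each atom $R(Y_1,\ldots,Y_r)$ by $R_\rho(Y_1,\ldots,Y_r)$ with $\rho=(h(Y_1),\ldots,h(Y_r))$, and add the atoms $E_i(X_i)$. A solution $Y\mapsto u_Y$ of this instance gives the solution $Y\mapsto u_Y(h(Y))$ of $C$, which sends $\mathbf X$ to $b$. Conversely, a solution of $C$ sending $\mathbf X$ to $b$, read as constant functions, solves the new instance.
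\qed

\subsection{Intractability}\label{sec:intract}

We will encode Boolean variables and clauses by tables of polymorphisms, in the manner of \cite{bbko}. Such an encoding may have solutions even when the formula has none, and these solutions support values too. We begin by describing them.

In what follows, a CNF has at least one clause, and each clause is a non-empty disjunction of literals on distinct variables. For a clause $c$, let $L_c$ be the set of assignments to its variables that satisfy it. Let $\pi_{c,x}:L_c\to\{0,1\}$ read off the value of $x$.

Let $g$ be a $(d+1)$-ary polymorphism. A \emph{$g$-model} of a CNF gives each variable $x$ a $\{0,1\}$-operation $f_x$ and each clause $c$ an $L_c$-operation $f_c$, all with base $g$, such that
\[
f_c^{\pi_{c,x}}=f_x\quad\mbox{for each variable $x$ of $c$.}
\]
We call $f_c$ a \emph{witness} for $c$. Once the $f_x$ are chosen, witnesses can be chosen independently. For $\epsilon\in\{0,1\}$, we say that $x$ is \emph{set to $\epsilon$} if $f_x(w;t)=g(w,t(\epsilon))$.

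\begin{obs}\label{obs:models}
\begin{enumerate}
\item[(a)] Let $f$ be an $L$-operation with base $g$, and let $\beta_l$, $l\in L$, be assignments satisfying a CNF $H$. The minors of $f$ along the maps $l\mapsto\beta_l(x)$ and $l\mapsto\beta_l|_c$ form a $g$-model of $H$. If $\beta_l(x)=\epsilon$ for all $l$, then $x$ is set to $\epsilon$.
\item[(b)] A satisfiable CNF has a $g$-model for every $g$.
\item[(c)] Let the variables of a clause have operations with base $g$. Suppose that all but at most one are set, and that one of those set makes its literal true. Then the clause has a witness.
\end{enumerate}
\end{obs}

\proof
Part (a) follows by composing minors. For (b), apply (a) with $|L|=1$ and $f=g$. The same choice gives (c) if all variables are set. If $x$ is not set, take $f=f_x$, and let $\beta_l$ give $x$ the value $l$ and the other variables the values to which they are set.
\qed

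We call $g$ \emph{soft} if some unsatisfiable CNF has a $g$-model.

\begin{lemma}\label{lem:soft}
If a soft $g$ fixes $(a,b)$, then $(a,b)$ is easy.
\end{lemma}

\proof
Take a $g$-model of an unsatisfiable CNF. If the pair is not easy, Lemma \ref{lem:lift} and Fact \ref{fact:bop} give a map $\xi$ for $\Delta_{a,b}$. Assign to each variable $x$ the bit $\xi(\widetilde{f_x})$. For $x$ in a clause $c$, this bit equals $\pi_{c,x}(\xi(\widetilde{f_c}))$. So the assignment restricts on $c$ to $\xi(\widetilde{f_c})\in L_c$. It satisfies every clause, a contradiction.
\qed

Next we rewrite a formula so that the possible behaviour of any $k$ clauses can be read from a subformula of bounded size. We use Gottlob's device of taking a majority over copies of a variable \cite{gottlob}, and cut long clauses into short ones as Ham and Jackson do \cite{hj}. There is an additional difficulty for $g$-models: operations chosen independently for two variables are not guaranteed to be minors of a common witness. We insert buffer clauses so that two independently chosen operations never meet in a clause.

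\begin{lemma}\label{lem:robust}
Fix $k$ and $\omega$, and let $m=3k\cdot4^k+1$. Any CNF $F$ with clauses of length at most $\omega$ can be turned in polynomial time into a CNF $F^*$ with the following properties.
\begin{enumerate}
\item[(i)] If $F^*$ is satisfiable, so is $F$.
\item[(ii)] Given clauses $c_1,\ldots,c_k$ of $F^*$, we can find in polynomial time a satisfiable set $U$ of at most $4m$ clauses of $F^*$ that contains them and has this property: whenever $F$ has a $g$-model, every $g$-model of $U$ extends to a $g$-model of $F^*$.
\end{enumerate}
\end{lemma}

\proof
\emph{Construction.} Give each variable of $F$ a set of $2m-1$ \emph{copies}. Take a clause $c=\ell_1\vee\cdots\vee\ell_p$ of $F$ and, for each $i$, a set $M_i$ of $m$ copies of the variable of $\ell_i$. For every such choice we build a \emph{chain}. List $n=pm$ literals $\lambda_1,\ldots,\lambda_n$ in $m$ consecutive \emph{blocks}. Block $j$ is $\ell_1,\ldots,\ell_p$, with the variable of $\ell_i$ replaced by the $j$th member of $M_i$. These $n$ literals are on distinct copies. Introduce fresh \emph{chain variables}, in the order
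\[
y_0,\ y'_1,\ y''_1,\ y_1,\ \ldots,\ y'_n,\ y''_n,\ y_n .
\]
\emph{Cell} $j$ of the chain consists of a left, a middle and a right clause:
\[
y_{j-1}\vee\neg y'_j,\qquad y'_j\vee\lambda_j\vee\neg y''_j,\qquad y''_j\vee\neg y_j .
\]
Cell $1$ also contains the clause $\neg y_0$, and cell $n$ the clause $y_n$. Let $F^*$ be the conjunction of all chains. Each clause of $F$ produces a bounded number of clauses.

The \emph{step at $j$} assigns $0$ to the chain variables up to $y'_j$, and $1$ to those from $y''_j$ on. It makes a literal true in every clause of the chain except the middle clause of cell $j$.

\emph{Proof of (i).} In a model of $F^*$, the variables of each chain start at $0$ and end at $1$. They can rise only from some $y'_j$ to $y''_j$, and then $\lambda_j$ is true. Give each variable of $F$ the value shared by at least $m$ of its copies. For a clause $c$, choose each $M_i$ among the copies with this majority value. The true literal in that chain shows that $c$ is satisfied.

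\emph{Choice of $U$.} Let $K$ initially be the set of cells containing $c_1,\ldots,c_k$. A \emph{gap} is a maximal run of consecutive cells outside $K$, in a chain that meets $K$. Initially there are at most $2k$ gaps. While some gap has fewer than $|K|+2k$ cells, add that gap to $K$. Each addition removes one gap and at most doubles $|K|+2k$. At the end every gap has at least $|K|+2k$ cells, and
\[
|K|+2k\leq 3k\cdot2^{2k}<m .
\]
Let $U$ consist of the clauses in the cells of $K$. There are at most $4m$.

No chain lies wholly in $K$, so no maximal run of cells of $K$ contains both ends of a chain. Distinct runs share no chain variable. Give the chain variables of a run the value $1$ if it contains the last cell of its chain, and $0$ otherwise. This satisfies $U$.

In each gap, choose a \emph{pivot} cell whose copy occurs neither in $U$ nor in an earlier pivot. At most $|K|+2k-1$ copies are excluded, so this is possible. Call a copy \emph{reserved} if it occurs in $U$ or in a pivot. Fewer than $m$ copies are reserved.

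\emph{Extension.} Take a $g$-model of $U$ and a $g$-model $(f_x,f_c)$ of $F$. Keep the former on the variables and clauses of $U$. Set the copy of each pivot so that the pivot's literal is true. Give each unreserved copy of $x$ the operation $f_x$. Every copy now has an operation. We complete the gaps, and then the chains that do not meet $K$.

Consider a gap with cells $i,\ldots,i'$ and pivot $j$. Set its chain variables that do not occur in $U$ according to the step at $j$. The only chain variables of the gap that can occur in $U$ are $y_{i-1}$ and $y_{i'}$. In that event they appear in the gap only in $y_{i-1}\vee\neg y'_i$ and in $y''_{i'}\vee\neg y_{i'}$ respectively, where $y'_i$ is set to $0$ and $y''_{i'}$ to $1$. The middle clause of the pivot has its literal $\lambda_j$ set true. Each remaining clause has all its chain variables set, has a literal made true by the step, and contains at most one copy. So Observation \ref{obs:models}(c) gives a witness for every clause of the gap.

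Now consider a chain that does not meet $K$, built from the clause $c$. Some block of it has no reserved copy. For $\alpha\in L_c$, let $\beta_\alpha$ give the copies in that block their values under $\alpha$. On the chain variables, let $\beta_\alpha$ be the step at the first cell of the block whose literal is true. Let $H$ be the chain without the middle clauses outside the block. Every $\beta_\alpha$ satisfies $H$, so Observation \ref{obs:models}(a), applied to $f_c$, gives a $g$-model of $H$. A copy of $x$ in the block receives $f_c^{\pi_{c,x}}=f_x$, as already prescribed. In a cell $j$ before the block, $y'_j$ and $y''_j$ are both set to $0$. In a cell after it, both are set to $1$. Observation \ref{obs:models}(c) therefore gives witnesses for the remaining middle clauses.
\qed

We can now give the reduction with two outcomes. Its idea is to make every soft $g$ available whatever the input formula is. The set of bases that occur then depends only on whether the formula is satisfiable.

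\begin{lemma}\label{lem:two}
Let $d\in\{0,1\}$, and suppose some pair $(a,b)$ is not easy. There is a polynomial-time algorithm that maps a 3-CNF $\varphi$ to a $\Gamma$-constraint $C_\varphi$ and tables $T^+_\varphi\not\subseteq T^-_\varphi$ such that
\[
P_k(C_\varphi)=
\begin{cases}
T^+_\varphi&\text{if $\varphi$ is satisfiable,}\\
T^-_\varphi&\text{otherwise.}
\end{cases}
\]
All entries of $T^+_\varphi$ are non-empty. If $d=1$, so are those of $T^-_\varphi$, and the algorithm also returns a solution of $C_\varphi$.
\end{lemma}

\proof
Let $G^+$ be the finite set of all $(d+1)$-ary polymorphisms, and $G^-$ the set of soft ones. For each $g\in G^-$, fix an unsatisfiable CNF $F_g$ that has a $g$-model. These finite data do not depend on $\varphi$ and are built into the algorithm.

\emph{The formula.} Write $\varphi$ and the $F_g$ on disjoint sets of variables. Take new variables $z_0$ and $z_g$, $g\in G^-$. Let $F$ consist of the clause $z_0\vee\bigvee_g z_g$, the clauses $\neg z_0\vee c$ for $c\in\varphi$, and the clauses $\neg z_g\vee c$ for $c\in F_g$. Its clauses have bounded length, and it is satisfiable iff $\varphi$ is.

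Moreover, $F$ has a $g$-model for each $g\in G^-$. Start from a $g$-model of $F_g$, set $z_g$ to $1$, and set all remaining variables to $0$. For $\neg z_g\vee c$, apply Observation \ref{obs:models}(a) to $f_c$, extending each $\alpha\in L_c$ by $z_g=1$. For the other clauses use part (c).

Form $F^*$ by Lemma \ref{lem:robust}. Put $G=G^+$ if $\varphi$ is satisfiable, and $G=G^-$ otherwise. Then
\begin{equation}\label{eq:G}
F^*\text{ has a $g$-model}\ \Longrightarrow\ g\in G\ \Longrightarrow\ F\text{ has a $g$-model}.
\end{equation}
Indeed, if $\varphi$ is satisfiable, the first implication is trivial and the second is Observation \ref{obs:models}(b). If not, $F^*$ is unsatisfiable, so the first holds by the definition of soft, and the second has just been shown.

\emph{The constraint.} For $w\in A^d$, variables $x$ of $F^*$ and clauses $c$ of $F^*$, introduce variables
\[
Z[w,v]\ \ (v\in A),\qquad Z_x[w,t]\ \ (t\in A^{\{0,1\}}),\qquad Z_c[w,t]\ \ (t\in A^{L_c}).
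\]
Require each of the arrays $Z$, $Z_x$ and $Z_c$ to list the values of a polymorphism. This takes one atom $R(\ldots)$ for each $R\in\Gamma$ and each way of feeding tuples of $R$ to the arguments, a bounded number per array. Identify $Z_c[w,t\circ\pi_{c,x}]$ with $Z_x[w,t]$ for each $x$ in $c$, and identify $Z_x[w,(v,v)]$ with $Z[w,v]$. Call the result $C_\varphi$. Its solutions are exactly the choices of $g\in G^+$, listed in $Z$, together with a $g$-model of $F^*$.

\emph{The tables.} For the particular tuple $\mathbf Z=(Z[a_1,b_1],\ldots,Z[a_k,b_k])$, put
\[
T^\pm_\varphi(\mathbf Z)=\{(g(a_1,b_1),\ldots,g(a_k,b_k))\mid g\in G^\pm\}.
\]
For any other tuple $\mathbf X$, choose a name $Z_{c_i}[w_i,t_i]$ for each $X_i$. After the identifications, every variable has such a name. Take the set $U$ that Lemma \ref{lem:robust} gives for $c_1,\ldots,c_k$. Let $T^\pm_\varphi(\mathbf X)$ consist of the tuples
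\[
(f_{c_1}(w_1;t_1),\ldots,f_{c_k}(w_k;t_k))
\]
obtained from all $g$-models of $U$ with $g\in G^\pm$. Since $U$ has bounded size, exhaustive search computes both tables in polynomial time.

\emph{Correctness.} Let $T$ be the table defined from $G$. A solution of $C_\varphi$ has $g\in G$ by (\ref{eq:G}), and restricts to a $g$-model of each $U$. Hence $P_k(C_\varphi)\subseteq T$. Conversely, let $g\in G$. By (\ref{eq:G}) and Lemma \ref{lem:robust}, every $g$-model of $U$ extends to a solution of $C_\varphi$. This gives the reverse inclusion at each $\mathbf X\neq\mathbf Z$. Since $U$ is satisfiable, it has at least one $g$-model, which gives the reverse inclusion at $\mathbf Z$ too.

Satisfiability of $U$ also shows that all entries of $T^\pm_\varphi$ are non-empty whenever $G^\pm$ is non-empty. The projection $g(w,v)=v$ lies in $G^+$, so $b\in T^+_\varphi(\mathbf Z)$. By Lemma \ref{lem:soft}, $b\notin T^-_\varphi(\mathbf Z)$.

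Finally, let $d=1$ and $g(w,v)=w$. The operations $f(w;t)=w$ form a $g$-model of any CNF. So $G^-$ is non-empty, and we have an explicit solution of $C_\varphi$.
\qed

\subsection{The trichotomy}

The two conditions now determine the complexity in every case.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite language on a finite set, and fix $k\geq1$.
\begin{enumerate}
\item If $(S_k)$ holds, $\minnet_k(\Gamma)$ is in P.
\item If $(R_k)$ holds and $(S_k)$ fails, $\minnet_k(\Gamma)$ is equivalent to $\satjoin$. Restricted to tables with non-empty entries, it is NP-complete.
\item If $(R_k)$ fails, $\minnet_k(\Gamma)$ is $D^P$-complete, even if all entries are non-empty and a solution of the constraint is supplied.
\end{enumerate}
With $k=1$, the same statements hold for $\gacmax(\Gamma)$.
\end{theorem}

\proof
Case 1 follows from Lemma \ref{lem:alg}.

In case 2, if all entries of $T$ are non-empty, we guess a solution, compute $P_k(C)$ by Lemma \ref{lem:alg}, and compare. This restriction is thus in NP. It is NP-hard by the map $\varphi\mapsto(C_\varphi,T^+_\varphi)$ of Lemma \ref{lem:two} with $d=0$. If all entries are empty, the question is whether $C$ has no solution, which is in coNP. If only some are empty, the answer is ``no''. So the problem reduces to $\satjoin$.

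For the converse reduction, it remains to show that $\CSP(\Gamma)$ is NP-hard. Suppose $\Gamma$ had a Siggers polymorphism $\sigma$. Given $b\in A^k$, put $a=\sigma(b,b,b,b)$ and take $s$ from $(R_k)$. Then
\[
(x_1,x_2,x_3,x_4)\mapsto s\big(\sigma(x_1,x_2,x_3,x_4),x_1,x_2,x_3,x_4\big)
\]
is a Siggers polymorphism sending $(b,b,b,b)$ to $b$. This gives $(S_k)$, a contradiction. Fact \ref{fact:csp} completes case 2.

In case 3, we use a product of tables $T$ and $T'$ on disjoint sets of variables $V$ and $V'$. The table $T\otimes T'$ agrees with $T$ on $V^k$ and with $T'$ on $V'^k$. For a tuple $\mathbf X$ meeting both sets, form $\mathbf Y\in V^k$ by replacing its variables from $V'$ with its first variable from $V$. Form $\mathbf Y'\in V'^k$ symmetrically. The entry at $\mathbf X$ consists of the tuples that agree with a member of $T(\mathbf Y)$ on the $V$-positions and with a member of $T'(\mathbf Y')$ on the $V'$-positions. The product determines its factors. If $C$ and $C'$ are satisfiable and share no variable, then
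\[
P_k(C\wedge C')=P_k(C)\otimes P_k(C').
\]

Given 3-CNFs $\varphi$ and $\psi$, apply Lemma \ref{lem:two} with $d=1$ to each, on disjoint variables. Output the constraint $C_\varphi\wedge C_\psi$ and the table $T^+_\varphi\otimes T^-_\psi$. All entries are non-empty, and we have a solution. The answer is ``yes'' iff $P_k(C_\varphi)=T^+_\varphi$ and $P_k(C_\psi)=T^-_\psi$. As the two tables of the lemma always differ, this holds iff $\varphi$ is satisfiable and $\psi$ is not.
\qed

The three cases have different complexities unless the polynomial hierarchy collapses. The case of a given language is decidable. The hardness reductions, on the other hand, are only shown to exist for each language: we give no procedure for finding the formulas $F_g$ from $\Gamma$.

\section{Using the Trichotomy}\label{sec:use}

\subsection{Arbitrary initial domains}

During search, a solver assigns variables and so creates singleton domains. Allowing these removes the middle case.

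\begin{corollary}\label{cor:single}
Let the finite language $\Gamma$ contain all singleton unary relations. If $\Gamma$ has a Siggers polymorphism, then $\gacmax(\Gamma)$ and every $\minnet_k(\Gamma)$ are in P. Otherwise they are all $D^P$-complete.
\end{corollary}

\proof
Every polymorphism has $s(x,\ldots,x)=x$, so a Siggers polymorphism gives $(S_k)$. If there is none, take $B'$ and $\theta$ from Fact \ref{fact:bj}, and $a,b\in B'$ with $\theta(a)\neq\theta(b)$. A 5-ary polymorphism $s$ satisfying the identity of $(R_k)$ acts through $\theta$ as a projection. The identity rules out the last four arguments. Hence $\theta(s(a,b,b,b,b))=\theta(a)$, and $(R_k)$ fails for the tuples $(a,\ldots,a)$ and $(b,\ldots,b)$.
\qed

In \cite{bhhw} the initial domain is arbitrary. For $\Gamma$-constraints this amounts to adding all unary relations on $A$ to $\Gamma$: unary atoms can be moved into $D_0$, and the answer is ``no'' if $D$ then falls outside $D_0$. If the enlarged language has a Siggers polymorphism, \gacsup\ is polynomial by Fact \ref{fact:csp}. Corollary \ref{cor:single} thus gives the following.

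\begin{corollary}
For conjunctions over a finite language on $A$, with arbitrary subsets of $A$ as initial domains, either \gacsup\ and \gacmax\ are both polynomial, or \gacmax\ is $D^P$-complete.
\end{corollary}

\subsection{Boolean languages}

All three cases already occur on two values.

\begin{corollary}
Let $\Gamma$ be a finite language on $\{0,1\}$. If $\Gamma$ is preserved by $\wedge$, by $\vee$, by majority, by $x\oplus y\oplus z$, or by both constants, then $\gacmax(\Gamma)$ is in P. Otherwise it is equivalent to $\satjoin$ if $\Gamma$ is preserved by negation, and is $D^P$-complete if not.
\end{corollary}

\proof
Each of the first four operations yields a symmetric ternary polymorphism $p$ with $p(x,x,x)=x$. Then $s(x_1,x_2,x_3,x_4)=p(x_2,x_3,x_4)$ gives $(S_1)$. The two constants also give $(S_1)$.

Otherwise, Post's classification \cite{post} shows that every polymorphism depends on at most one argument. Choose $b$ such that the constant $b$ is not a polymorphism. A Siggers polymorphism is now constant, so $(S_1)$ fails. A polymorphism satisfying the identity of $(R_1)$ depends on $w$ alone. If negation is available, one of $w$ and $\neg w$ serves for each pair. If it is not, no unary polymorphism sends $1-b$ to $b$, and $(R_1)$ fails.
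\qed

For example, conjunctions of the integer equation $x+y+z=u$ on 0/1 variables always have the zero solution, yet \gacmax\ is $D^P$-complete for them. For the ternary not-all-equal relation, satisfiability is NP-complete, but \gacmax\ with full initial domains falls in the middle case.

\subsection{Specific global constraints}

The constraint ${\tt NValue}$ counts the distinct values in a sequence. ${\tt Among}$ with variable values counts the variables of one sequence whose value occurs in a second. ${\tt Disjoint}$ forbids two sequences from sharing a value, and ${\tt Gcc}$ bounds the number of occurrences of each value. Propagation of these constraints is proved NP-hard in \cite{bhhw}, for ${\tt Gcc}$ when variables may be repeated. That paper leaves the complexity of \gacisit\ and \gacmax\ undetermined for them. Its encodings, applied to our instances, settle both.

\begin{theorem}
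For each of ${\tt NValue}$, ${\tt Among}$ with variable values, ${\tt Disjoint}$, and ${\tt Gcc}$ with repeated variables and fixed intervals, \gacmax\ is $D^P$-complete and \gacisit\ is NP-complete. This holds even if each domain has at most three values.
\end{theorem}

\proof
Membership follows as before. Let $\Gamma$ consist of the relations defined by clauses of length at most three. It contains both singletons, and its polymorphisms are projections. So $(R_1)$ fails, and Lemma \ref{lem:two} and case 3 of Theorem \ref{thm:main} apply with $k=1$.

Take a $\Gamma$-constraint $C$ with variables $1,\ldots,n$ and $p\geq1$ clauses. Following \cite{bhhw}, let $X_i$ range over $\{i,-i\}$ and $Y_j$ over the literals of the $j$th clause. Post one of the following:
\begin{itemize}
\item ${\tt NValue}$ on all the $X_i$ and $Y_j$, with count $n$;
\item ${\tt Among}$, requiring all $p$ of the $Y_j$ to take the value of some $X_i$;
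\item ${\tt Disjoint}$ on the $X_i$ and the $Y_j$;
\item ${\tt Gcc}$ on the $Y_j$ and $p$ occurrences of each $X_i$, with all intervals $[0,p]$.
\end{itemize}
In each case, a solution is a model of $C$ together with a choice $Y_j$ of a true literal in each clause. The variable $X_i$ holds the true literal on $i$ in the first two encodings, and the false one in the last two.

Given a table $T$ for $C$, let $\Lambda$ be the set of literals that $T$ allows to be true. Restrict each $Y_j$ to $\Lambda$. Restrict each $X_i$ to $\Lambda$ in the first two encodings, and to $-\Lambda$ in the last two. The resulting domain $D_T$ determines $T$, and is the maximal GAC subdomain iff $T=P_1(C)$. Hence \gacmax\ is $D^P$-hard.

Now take $C=C_\varphi$ and $T=T^+_\varphi$. If $\varphi$ is satisfiable, $D_T$ is GAC. If not, then $T\not\subseteq P_1(C)$, so some value of some $X_i$ has no support. Hence \gacisit\ is NP-hard.
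\qed

\section{Related Work}\label{sec:related}

Bessiere et al.\ \cite{bhhw} introduced \gacmax\ and proved it $D^P$-complete by means of one language. Bessiere, Fargier and Lecoutre \cite{bfl} analysed similar questions for whole networks, under the name global inverse consistency. Gottlob \cite{gottlob} proved that finding a solution of a minimal network is NP-hard, and strengthened Gaur's result that testing minimality is NP-hard. These works establish hardness in general rather than classify languages.

The closest classification we know is that of Jonsson and Krokhin \cite{jk}. They ask whether specified variables are frozen, that is, take one value in all solutions. They characterise the tractable cases, identify NP-complete, coNP-complete and $D^P$-complete families, and give complete classifications for Boolean languages and for languages with all unary relations. Their question concerns chosen variables only, so a reduction need not know the domains of the others.

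The closest hardness results are gap theorems. Ham and Jackson \cite{hj} treat core languages without a weak near-unanimity polymorphism. They show it NP-hard to distinguish unsatisfiable instances from those in which every suitably locally compatible assignment to $k$ variables extends to a solution. Ham \cite{ham} proves Boolean gap theorems that include non-cores, where the negative instances have no non-constant solution. Lemma \ref{lem:two} needs neither a core nor a Boolean domain. With $d=1$, both of its outcomes are satisfiable, and it gives the exact minimal network in both. This is what $D^P$-hardness requires.

Our algorithms rest on the dichotomy theorem of Bulatov \cite{bulatov} and Zhuk \cite{zhuk}. Lifted languages are due to Kolmogorov, Rol\'{\i}nek and Takhanov \cite{krt}, and Takhanov \cite{takhanov} uses them for instances supplied with a homomorphism. The encoding of conditions on minors by arrays of variables is standard \cite{bbko}.

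\section{Conclusions}\label{sec:conc}

For conjunctions over a fixed finite language, with full initial domains or domains from the language, we have shown that recognising the maximal GAC subdomain has one of three complexities. The problem is polynomial under $(S_1)$. Under $(R_1)$ alone, a single solution is enough to compute all the pruning, and the problem is equivalent to $\satjoin$. In every other case it is $D^P$-complete. The same pattern holds for minimal networks of any fixed arity.

The classification does not extend to constraint types given by arbitrary polynomial-time predicates, although it yields exact results for four types outside its scope. We also leave open whether, under $(R_k)$, the minimal network can be computed in polynomial time from the mere promise that a solution exists.

\end{document}
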